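# Variable Selection in Latent Regression IRT Models via Plausible Values: What a Second Draw Reveals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-scale assessments report proficiency through plausible values, a few posterior draws per student computed under a working regression on principal components of the background variables. Every predictor then influences the draws, and Xie, Chen, von Davier and Weng (2022) concluded that they are unsuitable for variable selection. We ask whether the non-null predictors can still be recovered from $K$ draws for each of $N$ students, given the working regression but neither the item responses nor the measurement model. One draw is not enough. Two draws determine exactly whether a continuous predictor is null. In a linear latent regression satisfying a rank condition, they also give root-$N$ estimates of all slopes up to a common factor, and under two further conditions they identify the whole regression. For a lone predictor with $r$ levels, which the working regression separates by order $\delta$, the minimax detection boundary is of order $N^{-1/2}+\delta^{r(K-1)+1}$. We give a selection procedure that attains this rate and controls the expected number of false selections in finite samples under every structural model.

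## 1 Introduction

Most secondary analyses of the Programme for International Student Assessment (PISA) and similar surveys use plausible values in place of item responses. These are draws from the posterior distribution of each student's proficiency. The likelihood comes from an Item Response Theory (IRT) model. The prior, called the conditioning model, is a regression on principal components of the background variables.

Xie et al. (2022) studied which non-cognitive variables predict science proficiency in PISA 2015. They set the plausible values aside because the principal components pass the influence of every predictor on to the draws. They instead fitted a latent regression to the item responses and developed a knockoff method for controlling the Per Family Error Rate (PFER), the expected number of false selections.

We ask whether the information needed for variable selection is really absent from the plausible values. There are three difficulties. First, a predictor reaches the draws through both the responses and the prior, and only the first route is of interest. Second, the strength of the second route varies between students and depends on likelihoods that the analyst does not see. Third, the number $K$ of draws is small (ten in PISA 2015), so approximations that need $K\to\infty$ do not settle the question.

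Our starting point is that the effect of moving the prior is a posterior covariance, which two draws estimate without bias. This leads to the following results.

1. One draw cannot distinguish null from non-null predictors (Proposition 2). With two draws, a continuous predictor is null if and only if an explicit identity holds (Theorem 1).
2. In the linear latent regression, two draws recover the slopes of all predictors, of any type, up to a common factor and at the root-$N$ rate. This requires that the true and working slopes of the continuous predictors are not proportional. Under two further conditions, the factor, the intercept and the residual variance are identified too (Theorem 2).
3. The PFER can be controlled in finite samples without any model for proficiency given the predictors (Theorem 3).
4. A lone predictor with $r$ levels has a limit of resolution that no sample size overcomes. Its exact order is $\delta^{r(K-1)+1}$, where $\delta$ is the size of the predictor's effect in the conditioning model (Theorem 4).

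The exponent in the last result equals one when $K=1$, whatever the number of levels. When $K\ge2$, it grows without bound in $r$, in agreement with the exact result for continuous predictors.

Section 2 reviews earlier work, and Section 3 describes the model. Section 4 presents the results, and Section 5 discusses their limitations. Proofs are in the appendix.

## 2 Background on Plausible Values

Mislevy (1991) developed the theory of plausible values and computed, in a normal model, the bias caused by omitting variables from the conditioning model. Schofield et al. (2015), Jacob and Rothstein (2016) and Jewsbury et al. (2024) discuss when standard secondary analyses are biased. Marsman et al. (2016) showed that the distribution of plausible values approaches that of proficiency under a wrong prior as the test grows longer. Our results hold for a fixed test, however short.

A prior can also be changed by reweighting the draws (Meng, 1994; Hogg et al., 2010). The resulting Monte Carlo error is analysed by Heinzel and Vitale (2025), who remove the leading term of the bias. Such methods become exact as $K\to\infty$. We know of no earlier result, outside the normal measurement model, that gives exact identification of a latent regression from a fixed number of draws with unknown likelihoods, or a sharp detection boundary for its coefficients.

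Several of our tools are borrowed. The covariance formula for prior sensitivity is standard in Bayesian robustness (see Giordano et al., 2018), and differentiating repeatedly by adding independent copies is familiar from spin glass theory. We use the average derivative identity of Stoker (1986) and adapt the treatment of discrete regressors by Horowitz and Härdle (1996). Two arguments rest on the positivity of the data augmentation operator (Liu et al., 1994). The lower bound is a moment matching construction in the spirit of Lepski et al. (1999), with rational functions in place of polynomials.

## 3 Model Framework

### 3.1 Structural Model

Students $i=1,\dots,N$ are independent and identically distributed, and we usually omit the index $i$. Each has a proficiency $\theta$ and fully observed predictors $\mathbf Z=(Z_1,\dots,Z_p)^\top$.

As in Xie et al. (2022), $\mathbf Z$ follows a Gaussian copula model. There is an underlying vector $\mathbf Z^*\sim N(\mathbf 0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ nonsingular. A continuous predictor, $j\in\mathcal C$, is an invertible affine function of $Z_j^*$. A discrete predictor, $j\in\mathcal D$, is obtained by cutting $Z_j^*$ into levels $0,\dots,r_j-1$. Following the model-X approach (Candès et al., 2018), we treat the distribution of $\mathbf Z$ as known.

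The density $f$ of $\mathbf Z$ is positive, and smooth in the continuous coordinates. For $j\in\mathcal C$, put $R_j=-\partial_j\log f(\mathbf Z)$. This is a constant multiple of $\mathbb E[(\boldsymbol\Sigma^{-1}\mathbf Z^*)_j\mid\mathbf Z]$, so all its moments are finite.

The distribution of $\theta$ given $\mathbf Z$ is arbitrary unless we assume the linear latent regression

$$
\theta\mid\mathbf Z\sim N(\mu(\mathbf Z),\sigma^2),\qquad \mu(\mathbf z)=\beta_0+\sum_{j=1}^p\boldsymbol\beta_j^\top g_j(z_j),\qquad\sigma>0. \tag{1}
$$

Here $g_j(z)=z$ for $j\in\mathcal C$, and $g_j(z)=(\mathbb I(z\ge a))_{a=1}^{r_j-1}$ for $j\in\mathcal D$. We write $\boldsymbol\beta$ for the vector of all slopes and $\boldsymbol\beta_{\mathcal C}$ for those of the continuous predictors.

### 3.2 Measurement Model

The record $Y$ consists of a student's booklet and responses. Given $(\theta,\mathbf Z)$, it has density or mass function $L_y(\theta)$. We assume throughout that each $L_y$ is positive and log-concave in $\theta$. This covers the two-parameter logistic (2PL) model and the generalized partial credit model (GPCM) with randomly assigned booklets, and also the normal linear measurement model.

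### 3.3 Plausible Values

The conditioning model is $N(m(\mathbf Z),\tau^2)$, where $m(\mathbf z)=\gamma_0+\sum_j\boldsymbol\gamma_j^\top g_j(z_j)$. A regression on principal components has this form, typically with every $\boldsymbol\gamma_j\neq\mathbf 0$. It need not be correct. Until Section 4.5 it is fixed and known, and we choose units so that $\tau=1$.

Given $(\theta,Y,\mathbf Z)$, the plausible values $V_1,\dots,V_K$ are independent with density $q_{Y,m(\mathbf Z)}$, where

$$
q_{y,m}(v)=\frac{L_y(v)\phi(v-m)}{B_y(m)},\qquad B_y(m)=\int L_y(v)\phi(v-m)\,dv, \tag{2}
$$

and $\phi$ is the standard normal density. The analyst observes $(\mathbf Z,V_1,\dots,V_K)$ and knows neither $Y$ nor the functions $L_y$.

For a measurable function $h$ with $|h|\le1$, let $F_y(m)=\int h(v)q_{y,m}(v)\,dv$. We take $h=\tanh$ unless stated otherwise.

**Definition 1.** A measurement model is *monotone* if, for every $m$, the function $\theta\mapsto\mathbb E[F_Y(m)\mid\theta]$ is nondecreasing and not constant. It is *separating* if distinct normal distributions of $\theta$ give distinct distributions of $Y$.

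**Proposition 1.** A design that randomly assigns booklets of 2PL or GPCM items with positive discriminations is monotone. It is separating if some booklet in use has at least two items.

## 4 Variable Selection via Plausible Values

### 4.1 Problem Setup

Predictor $j$ is *null* if $Y$ and $Z_j$ are conditionally independent given $\mathbf Z_{-j}$. Let $\mathcal S^*$ be the set of non-null predictors. Under (1) with a monotone measurement model, $\mathcal S^*=\{j:\boldsymbol\beta_j\ne\mathbf 0\}$. The PFER of a selected set $\hat{\mathcal S}$ is $\mathbb E|\hat{\mathcal S}\setminus\mathcal S^*|$.

The next proposition follows from the normal shrinkage formula. It confirms the objection of Xie et al. (2022) for a single draw, and it shows that some knowledge of the conditioning model is necessary.

**Proposition 2.** Assume (1), and let $Y\mid\theta\sim N(\theta,(1-\rho)/\rho)$ with $0<\rho<1$. This model is monotone and separating.

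(a) For $\rho<1/2$, the distribution of $(\mathbf Z,V_1)$ is unchanged when $(\rho,\mu,\sigma^2)$ is replaced by $(2\rho,(\mu+m)/2,(3+\sigma^2)/4)$. Hence $\boldsymbol\beta_j=\mathbf 0$ cannot be distinguished from $\boldsymbol\beta_j=\boldsymbol\gamma_j/2$.

(b) For every $K$, the distribution of $(\mathbf Z,V_1,\dots,V_K)$ depends on $(\mu,m)$ only through $\rho\mu+(1-\rho)m$.

### 4.2 Identification from Two Plausible Values

Define $D_0=h(V_1)$ and

$$
D_k=h(V_1)\prod_{a=1}^k(V_1+\dots+V_a-aV_{a+1}),\qquad M_k=2^{k/2}\,k!\,\sqrt{k+1}.
$$

Thus $D_k$ uses $k+1$ draws, $D_1=h(V_1)(V_1-V_2)$, $M_0=1$ and $M_1=2$.

**Lemma 1.** If $V_1,V_2,\dots$ are independent with density $q_{y,m}$, then $\mathbb ED_k=F_y^{(k)}(m)$ and $\mathbb ED_k^2\le M_k^2$, for every $k\ge0$ and every $|h|\le1$.

Let $G_k(a,m)$ be the expectation of $F_Y^{(k)}(m)$ when $\theta\sim N(a,\sigma^2)$. Differentiating the normal density gives

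$$
\partial_aG_k(a,m)=\sigma^{-2}\operatorname{Cov}\bigl(\theta,F_Y^{(k)}(m)\bigr),\qquad|\partial_aG_k|\le M_k/\sigma. \tag{3}
$$

The function $\lambda=\partial_aG_0$ measures how strongly the draws respond to proficiency. It is continuous, and it is positive for monotone models.

Let $u_k(\mathbf z)=\mathbb E[D_k\mid\mathbf Z=\mathbf z]$. For $j\in\mathcal C$, define

$$
\psi_{j1}=R_jD_0-\gamma_jD_1. \tag{4}
$$

**Theorem 1.** Let $j\in\mathcal C$.

(a) If $j$ is null, then $\mathbb E\psi_{j1}=0$, and there are versions of $u_0$ and $u_1$ with

$$
\partial_ju_0=\gamma_ju_1\quad\text{for every }|h|\le1. \tag{5}
$$

(b) Suppose that $Y$ takes finitely many values and that $\mathbb P(Y=y\mid\mathbf Z=\mathbf z)$ is continuously differentiable in $\mathbf z_{\mathcal C}$. Then $j$ is null if and only if (5) holds for the continuous versions of $u_0$ and $u_1$.

(c) Under (1), $\mathbb E\psi_{j1}=\bar\lambda\beta_j$, where $\bar\lambda=\mathbb E\lambda(\mu(\mathbf Z),m(\mathbf Z))$ does not depend on $j$.

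Part (c) gives the direction of $\boldsymbol\beta_{\mathcal C}$. If $\boldsymbol\gamma_{\mathcal C}$ points elsewhere, the analyst can then vary the prior mean while holding true mean proficiency fixed. This yields the remaining parameters.

**Theorem 2.** Consider all models of the form (1) in which $\boldsymbol\beta_{\mathcal C}$ and $\boldsymbol\gamma_{\mathcal C}$ are linearly independent and the measurement model is monotone.

(a) There is an estimator based on $(\mathbf Z_i,V_{i1},V_{i2})_{i\le N}$ that, in each of these models, estimates $\boldsymbol\beta/\|\boldsymbol\beta_{\mathcal C}\|$ with error $O_P(N^{-1/2})$. In particular, $\mathcal S^*$ is identified, including its discrete members.

(b) Among the models that are also separating and satisfy $\sigma\le\tau$, the distribution of $(\mathbf Z,V_1,V_2)$ determines $(\beta_0,\boldsymbol\beta,\sigma^2)$.

By Proposition 2(a), both parts fail with one draw. The condition $\sigma\le\tau$ is what dimension reduction leads one to expect. For example, if the predictors are jointly normal and the conditioning model is the population regression on some of their principal components, then $\tau^2=\sigma^2+\operatorname{Var}(\mu(\mathbf Z)-m(\mathbf Z))$.

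### 4.3 A Procedure with Finite-Sample PFER Control

We now drop (1). A discrete predictor moves the prior by finite steps, so we replace the derivative in (5) by a quadrature rule.

Fix $j\in\mathcal D$. Let $x_l=\boldsymbol\gamma_j^\top g_j(l)$ for $l=0,\dots,r_j-1$, and assume that these numbers are distinct. Put $d_j=r_j(K-1)+1$. For $1\le k\le K-1$, let $H_{lk}$ be the polynomial of degree less than $r_j(K-1)$ with

$$
H_{lk}^{(k'-1)}(x_{l'})=\mathbb I(l=l',\,k=k'),\qquad 0\le l'<r_j,\quad 1\le k'\le K-1.
$$

For $a=1,\dots,r_j-1$, set

$$
c^a_{l0}=\mathbb I(l=a)-\mathbb I(l=a-1),\qquad c^a_{lk}=-\int_{x_{a-1}}^{x_a}H_{lk}(x)\,dx.
$$

Write $\pi_j(l)=\mathbb P(Z_j=l\mid\mathbf Z_{-j})$ and $\omega_j=\min_l\pi_j(l)$. Define the statistic

$$
\psi_{ja}=\frac{\omega_j}{\pi_j(Z_j)}\sum_{k=0}^{K-1}c^a_{Z_jk}D_k \tag{6}
$$

and the constants

$$
b_{ja}=\frac{M_{d_j}}{(d_j-1)!}\left|\int_{x_{a-1}}^{x_a}\prod_l|x-x_l|^{K-1}dx\right|,\qquad s_{ja}=\max_l\sum_{k=0}^{K-1}|c^a_{lk}|M_k.
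$$

For a binary predictor and $K=2$, the statistic compares $D_0-\gamma_jD_1/2$ at level one with $D_0+\gamma_jD_1/2$ at level zero.

For $j\in\mathcal C$, we use (4) with $b_{j1}=0$ and $s_{j1}=(\mathbb ER_j^2)^{1/2}+2|\gamma_j|$. Let $Q$ be the total number of statistics $\psi_{ja}$.

**Algorithm 1 (Selection from plausible values).**

- **Input:** Predictors, $K$ plausible values per student ($K\ge2$ if $\mathcal C\ne\emptyset$), the conditioning model, the predictor distribution, and a PFER level $\nu\in(0,Q]$.
- **Step 1:** Compute $\psi_{ija}$ for each student by (4) or (6).
- **Step 2:** Let $\varepsilon=\{2\log(2Q/\nu)/N\}^{1/2}$ and $\chi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. Following Catoni (2012), compute
$$\hat\psi_{ja}=\frac{s_{ja}}{N\varepsilon}\sum_{i=1}^N\chi(\varepsilon\psi_{ija}/s_{ja}).$$
- **Output:** $\hat{\mathcal S}=\{j:|\hat\psi_{ja}|>b_{ja}+\varepsilon s_{ja}\text{ for some }a\}$.

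**Theorem 3.**

(a) For every $N$, every structural model and every measurement model of Section 3.2, $\mathbb E|\hat{\mathcal S}\setminus\mathcal S^*|\le\nu$.

(b) If $|\mathbb E\psi_{ja}|>b_{ja}+2\varepsilon s_{ja}$ for some $a$, then $\mathbb P(j\in\hat{\mathcal S})\ge1-\nu/Q$.

Under (1) with a monotone measurement model, Theorem 1(c) shows that (b) applies to a continuous predictor once $|\beta_j|>2\varepsilon s_{j1}/\bar\lambda$. For a binary predictor, the allowance for bias is

$$
b_{j1}=\sqrt{2K}\,\bigl(\sqrt2\,|\gamma_j|\bigr)^{2K-1}\Big/\binom{2K-2}{K-1}.
$$

With ten draws and a conditioning effect of half a residual standard deviation, this is about $1.3\times10^{-7}$.

### 4.4 The Detection Boundary for a Discrete Predictor

The order of $b_{ja}$ cannot be improved. Let there be one predictor, uniform on $r\ge2$ levels. Fix distinct numbers $\xi_0=0,\xi_1,\dots,\xi_{r-1}$ in $[-1,1]$, and let $m(l)=\delta\xi_l$. Assume (1) with $\beta_0=0$, $\sigma=1$ and $\max_l|\mu(l)|\le1$.

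Let $\mathcal L$ be the class of measurement models with $\lambda\ge\lambda_0$ on $[-1,1]^2$. Define $\varrho(N,\delta)$ as the infimum of those $t$ for which some test of $\boldsymbol\beta=\mathbf 0$ against $\|\boldsymbol\beta\|_\infty\ge t$ has both error probabilities at most $0.05$, uniformly over $\mathcal L$.

**Theorem 4.** There is an absolute constant $\lambda_*>0$ with the following property. Fix $K\ge1$, $r$, $(\xi_l)$ and $\lambda_0\in(0,\lambda_*]$, and put $d=r(K-1)+1$. Then there are $c,C,\delta_0>0$ such that

$$
c\,(N^{-1/2}+\delta^{d})\le\varrho(N,\delta)\le C\,(N^{-1/2}+\delta^{d})
$$

for all $N\ge1$ and $0<\delta\le\delta_0$. Algorithm 1 attains the upper bound. Moreover, there are a null model and a model with $\|\boldsymbol\beta\|_\infty\ge c\delta^d$, with measurement models in $\mathcal L$, under which $(Z,V_1,\dots,V_K)$ has exactly the same distribution.

The two measurement models in the last statement use the same bank of $2rK+1$ binary items. They differ only in how often each item is assigned.

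### 4.5 A Procedure When the Conditioning Parameters Are Unknown

In practice, the agency fits the conditioning model to the same sample and may not publish the coefficients. For continuous predictors, a third draw deals with both issues.

We return to the original units. Let the conditioning model be $N(\boldsymbol\alpha^\top\mathbf X,\tau^2)$. Here $\mathbf X$ is a fixed, known affine function of $(g_j(Z_j))_{j\le p}$, and $\mathbb E\mathbf X\mathbf X^\top$ is nonsingular. Fix $j\in\mathcal C$, and write $\kappa=(\boldsymbol\alpha,\tau^2)$ and $\eta(\kappa)=\partial_j(\boldsymbol\alpha^\top\mathbf X)/\tau^2$.

The analyst regresses $V_{i3}$ on $\mathbf X_i$ by least squares and evaluates $\eta$ at the coefficients and the mean squared residual. Call the result $\tilde\eta$. Given the $\mathbf X_i$, it is a smooth function of the average of the $\mathbf T_{i3}$, where $\mathbf T_{ik}=(V_{ik}\mathbf X_i^\top,V_{ik}^2)^\top$. Let $\tilde{\mathbf g}$ be the gradient of that function at the observed average.

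Let $\bar\psi$ and $\hat v$ be the sample mean and variance of $R_{ij}D_{i0}-\tilde\eta D_{i1}$, and let $\bar D_1$ be the sample mean of $D_{i1}$. Put

$$
\hat s^2=\hat v+\frac{\bar D_1^2}{2N}\sum_{i=1}^N\{\tilde{\mathbf g}^\top(\mathbf T_{i1}-\mathbf T_{i2})\}^2.
$$

**Proposition 3.** Suppose that $Y$ takes finitely many values. Suppose that the draws are generated at an estimate $\hat\kappa$, computed from $(\mathbf Z_i,Y_i)_{i\le N}$, that solves the marginal likelihood equations of the conditioning model and converges in probability to some $\kappa^*$ with $\tau^*>0$. If $j\in\mathcal C$ is null, then $\sqrt N\,\bar\psi/\hat s$ converges in distribution to $N(0,1)$.

Selecting the continuous predictors whose two-sided $p$-values are at most $\nu/|\mathcal C|$ therefore controls the PFER among them asymptotically.

## 5 Discussions

Several plausible values are usually released so that imputation variance can be estimated. Our results show that they also serve to identify the latent regression. The variation between a student's draws measures the influence of the prior, and this influence can then be removed without the item responses.

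The analysis has limitations. First, the predictors are fully observed and their distribution is known, so the missing and latent predictors treated by Xie et al. (2022) are not covered. Second, (2) idealizes operational practice, which uses multidimensional proficiencies, approximate posteriors, complex samples and conditioning variables beyond the analyst's predictors. Third, the thresholds in Algorithm 1 use worst-case constants, and we have not evaluated them on simulated or real data.

Two theoretical questions remain open. Theorem 2(b) establishes identification but gives no rate for the common factor. We also have not determined how the root-$N$ rate of Theorem 2(a) deteriorates as $\boldsymbol\beta_{\mathcal C}$ and $\boldsymbol\gamma_{\mathcal C}$ become proportional.

# Appendix

## A Proof of Theorems

### Proof of Theorem 1

By Lemma 1,

$$
u_k(\mathbf z)=\int F_y^{(k)}(m(\mathbf z))\,\mathbb P(dy\mid\mathbf z),\qquad|F_y^{(k)}|\le M_k.
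$$

The density $f$ tends to zero as $|z_j|\to\infty$. Whenever $\partial_ju_0$ exists and is bounded, integration by parts therefore gives $\mathbb E[R_ju_0(\mathbf Z)]=\mathbb E\,\partial_ju_0(\mathbf Z)$, and so

$$
\mathbb E\psi_{j1}=\mathbb E[\partial_ju_0(\mathbf Z)-\gamma_ju_1(\mathbf Z)]. \tag{7}
$$

(a) Choose a version of $\mathbb P(dy\mid\mathbf z)$ that does not depend on $z_j$. Differentiation under the integral gives (5), and (7) gives $\mathbb E\psi_{j1}=0$.

(b) Fix $\mathbf z$, and write $m=m(\mathbf z)$ and $A_y=\partial_j\mathbb P(Y=y\mid\mathbf z)$. By the product rule,

$$
\partial_ju_0(\mathbf z)-\gamma_ju_1(\mathbf z)=\int h(v)\phi(v-m)\sum_y\frac{A_yL_y(v)}{B_y(m)}\,dv.
$$

If $j$ is null, this vanishes. Conversely, suppose that it vanishes for every $h$. The $L_y$ are continuous, so $(A_y/B_y(m))_y$ is orthogonal to the linear span $\mathcal V$ of the vectors $(L_y(v))_y$, $v\in\mathbb R$.

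For every $\mathbf z$, the vector $(\mathbb P(Y=y\mid\mathbf z))_y$ is an average of these vectors and lies in the finite-dimensional space $\mathcal V$. Its derivative $(A_y)_y$ also lies in $\mathcal V$. Hence $\sum_yA_y^2/B_y(m)=0$. Since $\mathbf z$ was arbitrary, $j$ is null.

(c) Under (1), $u_k=G_k(\mu,m)$ and $\partial_mG_0=G_1$. Thus $\partial_ju_0=\beta_j\lambda(\mu,m)+\gamma_ju_1$. This is bounded by (3), and (7) applies. ∎

### Proof of Theorem 2

(a) Let $\mathbf e=\boldsymbol\beta_{\mathcal C}/\|\boldsymbol\beta_{\mathcal C}\|$. Let $\hat{\mathbf e}$ be the sample mean of $(\psi_{j1})_{j\in\mathcal C}$, normalized to unit length. Since $\bar\lambda>0$, Theorem 1(c) gives $\hat{\mathbf e}=\mathbf e+O_P(N^{-1/2})$.

For a value $o$ of $\mathbf Z_{\mathcal D}$, write $\mu=\mu_o+\boldsymbol\beta_{\mathcal C}^\top\mathbf z_{\mathcal C}$ and $m=m_o+\boldsymbol\gamma_{\mathcal C}^\top\mathbf z_{\mathcal C}$. Fix a smooth, compactly supported probability density $w$ on $\mathbb R^{|\mathcal C|}$, and define

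$$
J_o(\mathbf s)=\mathbb E\left[\frac{\mathbb I(\mathbf Z_{\mathcal D}=o)\,w(\mathbf Z_{\mathcal C}-\mathbf s)\,D_0}{f(\mathbf Z)}\right]=\int w(\mathbf x)\,u_0(\mathbf x+\mathbf s,o)\,d\mathbf x.
$$

For $\mathbf s$ in a compact set, the functions inside the expectation are uniformly bounded and uniformly Lipschitz in $\mathbf s$. They form a Donsker class (van der Vaart, 1998, Example 19.7). The sample version $\hat J_o$ therefore has uniform error $O_P(N^{-1/2})$ on compact sets.

Take two values $o$ and $o'$. Let $\mathbf s(t,\mathbf e)$ be the least-norm solution of

$$
\boldsymbol\gamma_{\mathcal C}^\top\mathbf s=m_{o'}-m_o,\qquad\mathbf e^\top\mathbf s=t.
$$

By linear independence, it exists and is smooth in $(t,\mathbf e)$ near the true $\mathbf e$. Put $U(t)=J_o(\mathbf s(t,\mathbf e))-J_{o'}(\mathbf 0)$. With $m_{\mathbf x}=m_{o'}+\boldsymbol\gamma_{\mathcal C}^\top\mathbf x$,

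$$
U(t)=\int w(\mathbf x)\bigl\{G_0(\mu_o+t\|\boldsymbol\beta_{\mathcal C}\|+\boldsymbol\beta_{\mathcal C}^\top\mathbf x,m_{\mathbf x})-G_0(\mu_{o'}+\boldsymbol\beta_{\mathcal C}^\top\mathbf x,m_{\mathbf x})\bigr\}\,d\mathbf x.
$$

Thus $U$ has a positive continuous derivative and vanishes at $t^*=(\mu_{o'}-\mu_o)/\|\boldsymbol\beta_{\mathcal C}\|$.

Let $\hat t$ be a zero of $\hat U(t)=\hat J_o(\mathbf s(t,\hat{\mathbf e}))-\hat J_{o'}(\mathbf 0)$ nearest to the origin, and set $\hat t=0$ if this is undefined. On the interval $|t|\le|t^*|+1$, we have $\sup|\hat U-U|=O_P(N^{-1/2})$ and $\inf U'>0$. So, with probability tending to one, $\hat U$ has a zero in this interval. All such zeros lie within $O_P(N^{-1/2})$ of $t^*$, and hence so does $\hat t$.

Finally, let $o$ and $o'$ differ only in predictor $j$, at levels $a-1$ and $a$. Then $t^*=\beta_{ja}/\|\boldsymbol\beta_{\mathcal C}\|$.

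(b) Suppose that two such models give the same distribution, and mark the second with tildes. By (a), $\mu=a+c\tilde\mu$ for some constants $a$ and $c>0$. After exchanging the models if necessary, $c\le1$.

The pair $(\tilde\mu(\mathbf z),m(\mathbf z))$ ranges over all of $\mathbb R^2$. Since $f>0$, continuity gives

$$
G_0(a+cx,m)=\tilde G_0(x,m)\quad\text{for all }(x,m)\in\mathbb R^2\text{ and all }|h|\le1. \tag{8}
$$

Fix $m$ and average (8) over $x\sim N(m,1-\tilde\sigma^2)$. On the right, proficiency then has distribution $N(m,1)$. This is the prior used in (2), so the plausible value also has distribution $N(m,1)$. On the left, proficiency has distribution

$$
\Pi=N(a+cm,s^2),\qquad s^2=\sigma^2+c^2(1-\tilde\sigma^2)<2.
$$

Hence, in the first measurement model, proficiency distribution $\Pi$ yields plausible values distributed as $N(m,1)$.

Let $\mathbb E_0$ denote expectation in the first measurement model with $\theta\sim N(m,1)$. Let $\ell(\theta)$ be the density of $\Pi$ with respect to $N(m,1)$. It is square integrable because $s^2<2$. The likelihood ratio of the two induced distributions of $Y$ is $k(Y)=\mathbb E_0[\ell(\theta)\mid Y]$.

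By (2), the density of a plausible value under $\Pi$ is $\phi(v-m)\,\mathbb E_0[k(Y)\mid\theta=v]$. Therefore $\mathbb E_0[k(Y)\mid\theta]=1$, and

$$
\mathbb E_0k(Y)^2=\mathbb E_0[\ell(\theta)k(Y)]=\mathbb E_0\ell(\theta)=1=\{\mathbb E_0k(Y)\}^2.
$$

So $k(Y)=1$ almost surely. The model is separating, which forces $\Pi=N(m,1)$. This holds for every $m$, so $a=0$, $c=1$ and $\sigma=\tilde\sigma$. ∎

### Proof of Theorem 3

Lemma 1 and Minkowski's inequality give $\mathbb E\psi_{ja}^2\le s_{ja}^2$. We claim that $|\mathbb E\psi_{ja}|\le b_{ja}$ when $j$ is null. For $j\in\mathcal C$, this is Theorem 1(a).

Let $j\in\mathcal D$. For a smooth function $F$, the Hermite interpolant of $F'$ is $\sum_l\sum_{k\ge1}F^{(k)}(x_l)H_{lk}$. Its error at $x$ is at most

$$
\frac{\sup|F^{(d_j)}|}{(d_j-1)!}\prod_l|x-x_l|^{K-1}.
$$

For $K=1$, the interpolant is zero and this bound is immediate. Take $F=F_y(t+\cdot)$ and integrate from $x_{a-1}$ to $x_a$. Since $|F_y^{(d_j)}|\le M_{d_j}$, we obtain

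$$
\Bigl|\sum_l\sum_{k=0}^{K-1}c^a_{lk}F_y^{(k)}(t+x_l)\Bigr|\le b_{ja}\quad\text{for all }y,t. \tag{9}
$$

Write $m(\mathbf Z)=m_{-j}+x_{Z_j}$, where $m_{-j}$ is a function of $\mathbf Z_{-j}$. By Lemma 1,

$$
\mathbb E[\psi_{ja}\mid\mathbf Z_{-j}]=\omega_j\sum_{l,k}c^a_{lk}\,\mathbb E\bigl[F_Y^{(k)}(m_{-j}+x_l)\bigm|Z_j=l,\mathbf Z_{-j}\bigr]. \tag{10}
$$

If $j$ is null, the conditioning on $Z_j=l$ can be dropped, and (9) proves the claim.

Now omit the indices $j,a$. We have $e^{\chi(x)}\le1+x+x^2/2$ for all $x$, because $(1+x+x^2/2)(1-x+x^2/2)\ge1$. As $\chi$ is odd,

$$
\mathbb E\exp\{\pm\chi(\varepsilon\psi/s)\}\le\exp\{\pm\varepsilon\,\mathbb E\psi/s+\varepsilon^2/2\}.
$$

Independence and Markov's inequality give

$$
\mathbb P(|\hat\psi-\mathbb E\psi|>\varepsilon s)\le2e^{-N\varepsilon^2/2}=\nu/Q.
$$

This proves (b). Summing over the at most $Q$ statistics of the null predictors proves (a). ∎

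### Proof of Theorem 4

Constants may depend on $K,r,(\xi_l),\lambda_0$, but not on $N$ or $\delta$. Write $m_l=\delta\xi_l$, and assume $\delta\le1$.

**Upper bound.** By scaling, $|c^a_{lk}|\le C\delta^k$, $b_{1a}\le C\delta^d$ and $s_{1a}\le C$. Choose $a$ with $|\beta_{1a}|=\|\boldsymbol\beta\|_\infty$. By (10),

$$
r\,\mathbb E\psi_{1a}=\sum_{l,k}c^a_{lk}G_k(\mu(l),m_l).
$$

If every $\mu(l)$ is replaced by $\mu(a-1)$, the sum is at most $b_{1a}$ in absolute value, by (9). This replacement changes the terms with $k=0$ by $G_0(\mu(a),m_a)-G_0(\mu(a-1),m_a)$, whose absolute value is at least $\lambda_0\|\boldsymbol\beta\|_\infty$. By (3), it changes the other terms by at most $C\delta\|\boldsymbol\beta\|_\infty$. Therefore

$$
r\,|\mathbb E\psi_{1a}|\ge(\lambda_0-C\delta)\|\boldsymbol\beta\|_\infty-C\delta^d.
$$

For small $\delta$, Theorem 3 with $\nu=0.05$ gives the upper bound.

**Lower bound, Step 1: an item bank.** Let $\Lambda(\theta)=e^\theta/(1+e^\theta)$. For $|t|\le1/2$, define a binary item by

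$$
L_{t,1}=\Lambda+t\Lambda',\qquad L_{t,0}=1-L_{t,1}.
$$

With $x=e^\theta$, these equal $x(x+1+t)/(1+x)^2$ and $(1+(1-t)x)/(1+x)^2$, so both are positive. In each case, the second derivative of the logarithm in $\theta$ is

$$
\frac{\alpha x}{(x+\alpha)^2}-\frac{2x}{(1+x)^2},\qquad\alpha\in\Bigl\{1+t,\frac1{1-t}\Bigr\}\subset[1/2,2].
$$

This is nonpositive because $\sqrt{\alpha/2}\le\min(1,\alpha)$. So both likelihoods are log-concave.

Also $L_{t,1}'\ge\Lambda'/2>0$, so $L_{t,1}/L_{t,0}$ is strictly increasing and $F_{t,1}(m)>F_{t,0}(m)$. For this item,

$$
\lambda(a,m)=\{F_{t,1}(m)-F_{t,0}(m)\}\int L_{t,1}'(\theta)\phi(\theta-a)\,d\theta>0.
$$

Let $\lambda_*$ be the minimum of this continuous function over $|t|\le1/2$ and $(a,m)\in[-1,1]^2$. Every design that gives each student one item, chosen at random from finitely many of these, then belongs to $\mathcal L$.

Fix such a design and compare $\mu=0$ with $\mu(l)=N^{-1/2}\mathbb I(l\ge1)$. Even if $\theta$ were observed, the Kullback–Leibler divergence between the samples would be at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\varrho\ge N^{-1/2}$, and it remains to construct the two indistinguishable models.

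**Step 2: the normalizing constants.** The function $U(m)=\int\Lambda(\theta)\phi(\theta-m)\,d\theta$ is entire, with $U(0)=1/2$, $0<U'(0)\le1/4$ and $U''(0)=0$. For item $t$ and response $y$, the normalizing constant in (2) is

$$
B_y(t,m)=(2y-1)\,U'(m)\{t-\zeta_y(m)\},\qquad\zeta_1=-\frac U{U'},\quad\zeta_0=\frac{1-U}{U'}.
$$

It is affine in $t$ and entire in $m$. It is also the probability of response $y$ when $\theta\sim N(m,1)$.

We have $\zeta_0(0)=-\zeta_1(0)\ge2$ and $\zeta_y'(0)=-1$. Choose closed discs $\mathbb D_y$ centred at $\zeta_y(0)$, with a common radius less than one, such that $\zeta_y$ has an analytic local inverse $\zeta_y^{-1}$ on a neighbourhood of $\mathbb D_y$ sending the centre to zero. The discs are disjoint and do not meet $[-1/2,1/2]$.

For small $\delta$, the $2r$ real points $w_{ly}=\zeta_y(m_l)$ are distinct and lie within half the radius of the respective centres. They satisfy $\zeta_y^{-1}(w_{ly})=m_l$.

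**Step 3: the non-null model.** Fix a set $\mathcal T\subset[-1/2,1/2]$ of $2rK+1$ items, and let $\pi_t=1/|\mathcal T|$. For a constant $\epsilon\in(0,1]$ chosen below, put

$$
P(m)=\epsilon\int_0^m\prod_l(s-m_l)^{K-1}ds,\qquad\mu(l)=P(m_l).
$$

The non-null model has these means and assigns item $t$ with probability $\pi_t$.

Here $\mu(0)=0$, and $\mu(l)$ equals $\epsilon\delta^d$ times a number that does not depend on $\epsilon$ or $\delta$. The integrand does not vanish between two neighbouring nodes, so the $\mu(l)$ are not all equal. Thus $\|\boldsymbol\beta\|_\infty=c_1\epsilon\delta^d$ with $c_1>0$, and $\max_l|\mu(l)|\le1$ for small $\delta$.

**Step 4: the null model.** For $w\in\mathbb D_y$, define

$$
\Gamma_y(w)=\sum_{t\in\mathcal T}\pi_t\,\frac{B_y\bigl(t,P(\zeta_y^{-1}(w))\bigr)-B_y(t,0)}{w-t}.
$$

This function is analytic and bounded by $C\epsilon$, with $C$ independent of $\epsilon$. It vanishes at the centre because $P(0)=0$. The affine function $B_y(w,0)$ has its only zero at the same point. Hence $\Phi(w)=\Gamma_y(w)/B_y(w,0)$ defines an analytic function on $\mathbb D_0\cup\mathbb D_1$. It is real on the real axis and bounded by $C\epsilon$ on the two boundary circles.

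Put $E(w)=\prod_{t\in\mathcal T}(w-t)$ and $\Omega(w)=\prod_{l,y}(w-w_{ly})^K$. Let $A$ be the real polynomial of degree less than $2rK$ that interpolates $\Phi E$ with multiplicity $K$ at every $w_{ly}$. Hermite's integral formula gives

$$
A(t)=\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D_0\cup\partial\mathbb D_1}\frac{\Phi(w)E(w)}{\Omega(w)}\,\frac{\Omega(w)-\Omega(t)}{w-t}\,dw.
$$

On the two circles, $|\Omega|$ is bounded below uniformly in $\delta$. So $|A(t)|\le C\epsilon$ for $t\in\mathcal T$.

Set $\Delta_t=A(t)/E'(t)$. Then $A(w)/E(w)=\sum_t\Delta_t/(w-t)$, and $\sum_t\Delta_t=0$ because $\deg A\le\deg E-2$. Choose $\epsilon$, independently of $\delta$, so that $|\Delta_t|<\pi_t$ for all $t$. The null model has $\mu=0$ and assigns item $t$ with probability $\pi_t+\Delta_t$.

**Step 5: equality of the distributions.** Given $Z=l$, the probabilities of the record $(t,y)$ under the two models differ by

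$$
e_{ly}(t)=(\pi_t+\Delta_t)B_y(t,0)-\pi_tB_y(t,\mu(l)).
$$

Since $B_y(\cdot,0)$ is affine and $\sum_t\Delta_t=0$,

$$
\sum_t\frac{\Delta_tB_y(t,0)}{w-t}=B_y(w,0)\frac{A(w)}{E(w)}=\Gamma_y(w)+O\bigl((w-w_{ly})^K\bigr).
$$

Moreover, $P'$ has a zero of order $K-1$ at $m_l$, so $P(\zeta_y^{-1}(w))=\mu(l)+O((w-w_{ly})^K)$. It follows that $\sum_te_{ly}(t)/(w-t)$ has a zero of order at least $K$ at $w_{ly}$. Equivalently,

$$
\sum_te_{ly}(t)(t-w_{ly})^{-k}=0,\qquad k=1,\dots,K.
$$

As $B_y(t,m_l)$ is a nonzero multiple of $t-w_{ly}$, we conclude that

$$
\sum_t\frac{e_{ly}(t)S(t)}{B_y(t,m_l)^K}=0\quad\text{for every polynomial }S\text{ of degree less than }K. \tag{11}
$$

The two conditional densities of $(V_1,\dots,V_K)$ given $Z=l$ differ by

$$
\prod_{k=1}^K\phi(v_k-m_l)\sum_y\sum_t\frac{e_{ly}(t)}{B_y(t,m_l)^K}\prod_{k=1}^KL_{t,y}(v_k).
$$

The last product is a polynomial of degree $K$ in $t$, with leading coefficient $(2y-1)^K\prod_k\Lambda'(v_k)$. By (11), only that coefficient contributes. The difference is therefore a constant multiple of the positive function $\prod_k\phi(v_k-m_l)\Lambda'(v_k)$. A difference of densities integrates to zero, so the constant is zero.

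Thus $\varrho\ge c_1\epsilon\delta^d$ for every $N$. Together with Step 1, this proves the lower bound. ∎

## B Proof of Propositions

### Proof of Proposition 1

Conditionally on the booklet, the likelihood has the form $c_ye^{s_y\theta}/\sum_{y'}c_{y'}e^{s_{y'}\theta}$, where $s_y$ is the weighted sum score. The posterior (2) is then an exponential family with parameter $s_y+m$, so $F_y(m)$ is strictly increasing in $s_y$. The score has a strictly monotone likelihood ratio in $\theta$. Hence $\mathbb E[F_Y(m)\mid\theta]$ is strictly increasing.

A booklet with two or more items has at least three distinct scores. The difference of two distinct normal densities changes sign at exactly $k$ points, with $k\in\{1,2\}$. Some nonzero combination of $k+1$ distinct exponentials $e^{s_y\theta}$ vanishes at those points. Such a combination has at most $k$ real zeros counted with multiplicity, so it changes sign exactly there. The corresponding combination of likelihoods has a nonzero integral against the difference of the densities. The two distributions of $Y$ therefore differ. ∎

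### Proof of Proposition 2

Here $q_{y,m}$ is the density of $N(\rho y+(1-\rho)m,1-\rho)$, which shows that the model is monotone. It is separating because the mean and variance of $Y$ determine those of $\theta$.

Given $\mathbf Z$, the draws are jointly normal. They have common mean $m+\rho(\mu-m)$, variance $1-\rho^2(1-\sigma^2)$, and covariance $\rho-\rho^2(1-\sigma^2)$. Both parts follow by substitution. ∎

### Proof of Proposition 3

Restrict $\kappa$ to a compact neighbourhood of $\kappa^*$. By inequality (12) below, the posterior absolute central moments are bounded by those of $N(0,\tau^2)$. The derivative of the posterior mean with respect to the prior mean is $\operatorname{Var}(V_1\mid Y,\mathbf Z)/\tau^2\le1$. Since $Y$ takes finitely many values, every posterior moment is bounded by a polynomial in $\|\mathbf Z\|$.

Derivatives of posterior expectations in $\kappa$ are posterior covariances with the score of the prior. Hence all conditional expectations below are Lipschitz in $\kappa$, with envelopes and Lipschitz constants that have all moments. They form Donsker classes and obey uniform laws of large numbers (van der Vaart, 1998, Example 19.7).

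Let $\mathcal F$ be generated by $(\mathbf Z_i,Y_i)_{i\le N}$. The marginal score is the posterior mean of the complete-data score. The likelihood equations therefore say that $\hat\kappa$ is the least squares fit computed with $\mathbb E[\mathbf T_{i3}\mid\mathcal F]$ in place of $\mathbf T_{i3}$. With $\mathbf g$ the probability limit of $\tilde{\mathbf g}$, a Taylor expansion gives

$$
\tilde\eta-\eta(\hat\kappa)=\frac1N\sum_i\mathbf g^\top\bigl(\mathbf T_{i3}-\mathbb E[\mathbf T_{i3}\mid\mathcal F]\bigr)+o_P(N^{-1/2}).
$$

Write $\mathbb E_\kappa$ for expectation when the draws are generated at a fixed $\kappa$. Put

$$
\Psi_\kappa(\mathbf Z,Y)=\mathbb E_\kappa[R_jD_0-\eta(\kappa)D_1\mid\mathbf Z,Y],
$$

$$
W_i=R_{ij}D_{i0}-\eta(\kappa^*)D_{i1}-(\mathbb E_{\kappa^*}D_1)\,\mathbf g^\top\mathbf T_{i3}.
$$

Then

$$
\sqrt N\,\bar\psi=\frac1{\sqrt N}\sum_i\Psi_{\hat\kappa}(\mathbf Z_i,Y_i)+\frac1{\sqrt N}\sum_i\bigl(W_i-\mathbb E[W_i\mid\mathcal F]\bigr)+o_P(1).
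$$

Theorem 1(a), after rescaling by $\tau$, gives $\mathbb E\Psi_\kappa=0$ for every $\kappa$. By asymptotic equicontinuity (van der Vaart, 1998, Lemma 19.24), we may replace $\hat\kappa$ by $\kappa^*$ in the first sum. That sum is then asymptotically normal and $\mathcal F$-measurable.

Given $\mathcal F$, the second sum has independent centred terms. By Lyapunov's theorem, its conditional distribution converges in probability to a fixed normal distribution. The total is therefore asymptotically centred normal. Since $V_3$ is conditionally independent of $(V_1,V_2)$, the limiting variance is

$$
\operatorname{Var}_{\kappa^*}\bigl(R_jD_0-\eta(\kappa^*)D_1\bigr)+(\mathbb E_{\kappa^*}D_1)^2\,\mathbb E\operatorname{Var}_{\kappa^*}(\mathbf g^\top\mathbf T_{i3}\mid\mathbf Z_i,Y_i).
$$

The first term is positive, because its argument is a nonconstant continuous function of $(V_1,V_2)$ whenever $R_j\ne0$. The conditional Chebyshev inequality and the uniform laws of large numbers show that $\hat s^2$ converges in probability to this variance. ∎

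## C Proof of Lemmas

### Proof of Lemma 1

The densities $q_{y,m}$ form an exponential family in $m$ with sufficient statistic $v$. For a function $S$ of polynomial growth,

$$
\begin{aligned}
\frac d{dm}\mathbb ES(V_1,\dots,V_a)&=\mathbb E\bigl[S(V_1,\dots,V_a)(V_1+\dots+V_a-a\,\mathbb EV_1)\bigr]\\
&=\mathbb E\bigl[S(V_1,\dots,V_a)(V_1+\dots+V_a-aV_{a+1})\bigr].
\end{aligned}
$$

Induction gives $\mathbb ED_k=F_y^{(k)}(m)$.

For the second moment we use a theorem of Hargé (2004). If $\mathbf V$ has a log-concave density with respect to the distribution of a standard normal vector $\mathbf G$, then

$$
\mathbb ES(\mathbf V-\mathbb E\mathbf V)\le\mathbb ES(\mathbf G)\quad\text{for every convex }S. \tag{12}
$$

By (2), this applies to $\mathbf V=(V_1,\dots,V_{k+1})^\top$.

The case $k=0$ is immediate, so let $k\ge1$. For $a=1,\dots,k$, let $\mathbf e_a=(1,\dots,1,-a,0,\dots,0)^\top/\sqrt{a(a+1)}$, with $a$ leading ones. These vectors are orthonormal, and they are orthogonal to the constant vector $\mathbb E\mathbf V$. The arithmetic–geometric mean inequality gives

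$$
D_k^2\le k!\,(k+1)!\,\Bigl\{\frac1k\sum_{a=1}^k(\mathbf e_a^\top\mathbf V)^2\Bigr\}^k.
$$

The last factor is convex in $\mathbf V$ and unchanged by centring. By (12), its expectation is at most

$$
\mathbb E(\chi_k^2/k)^k=\prod_{i=0}^{k-1}(1+2i/k)\le2^k,
$$

where the final step is again the arithmetic–geometric mean inequality. ∎

## References

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B*, 80, 551–577.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148–1185.

Giordano, R., Broderick, T. and Jordan, M. I. (2018). Covariances, robustness, and variational Bayes. *Journal of Machine Learning Research*, 19(51), 1–49.

Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130, 415–440.

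Heinzel, J. and Vitale, S. (2025). When (not) to trust Monte Carlo approximations for hierarchical Bayesian inference. arXiv:2509.07221.

Hogg, D. W., Myers, A. D. and Bovy, J. (2010). Inferring the eccentricity distribution. *The Astrophysical Journal*, 725, 2166–2175.

Horowitz, J. L. and Härdle, W. (1996). Direct semiparametric estimation of single-index models with discrete covariates. *Journal of the American Statistical Association*, 91, 1632–1640.

Jacob, B. and Rothstein, J. (2016). The measurement of student ability in modern assessment systems. NBER Working Paper 22434.

Jewsbury, P. A., Jia, Y. and Gonzalez, E. J. (2024). Considerations for the use of plausible values in large-scale assessments. *Large-scale Assessments in Education*, 12, 24.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

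Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 81, 27–40.

Marsman, M., Maris, G., Bechger, T. and Glas, C. (2016). What can we learn from plausible values? *Psychometrika*, 81, 274–289.

Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statistical Science*, 9, 538–558.

Mislevy, R. J. (1991). Randomization-based inference about latent variables from complex samples. *Psychometrika*, 56, 177–196.

Schofield, L. S., Junker, B., Taylor, L. J. and Black, D. A. (2015). Predictive inference using latent variables with covariates. *Psychometrika*, 80, 727–747.

Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica*, 54, 1461–1481.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

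Xie, Z., Chen, Y., von Davier, M. and Weng, H. (2022). Variable selection in latent regression IRT models via knockoffs: An application to international large-scale assessment in education. arXiv:2208.07959.
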